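\documentclass[a4paper,11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\done}{\hfill$\square$}

\title{Identifying the correlation between principal strata\\ from two observable moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In principal stratification with a continuous treatment, each unit reveals a single point of its mediator trajectory. Antonelli, Wu, Mealli, Beck and Mattei showed that an outcome model can nevertheless identify the correlation along the trajectory when principal ignorability fails, in the sense that the expected log posterior is maximized at the true correlation parameter. This note gives a simpler proof of their theorem. We make two contributions: 1) we derive the theorem from two second moments of observable residuals and an elementary inequality, for any kernel, without using normality or evaluating a likelihood, and 2) we show that, for the kernel and basis functions of the original work, the regularity condition of the theorem holds almost surely once two units are observed. Lastly, we use one of the same moments to identify the correlation when a polynomial outcome model is also unknown.
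\end{abstract}

\section{Introduction and background}

Principal stratification \citep[PS,][]{frangakis2002} describes how the effect of a treatment varies with the joint potential values of a mediator. The resulting principal causal effects (PCEs) depend on the association between mediator values that are never seen together. With a binary treatment and a continuous mediator, this association is usually fixed in advance or varied in a sensitivity analysis \citep[e.g.,][]{jin2008, jiang2021, lu2025}. Another strategy is to estimate it jointly with a model for the outcome \citep{bartolucci2011, schwartz2011}. In a linear Gaussian model with the other parameters known, \citet{wu2024} showed that this strategy is consistent if principal ignorability is violated.

\citet{antonelli2023} extended PS to continuous treatments. We are concerned with their main theoretical result, Theorem 4, which states that the expected log posterior of the correlation parameter is maximized at its true value. The proof in their Appendix B.2, which is the only one we know of, has five steps. It (i) shows that the observed outcome and mediator are bivariate normal, (ii) finds their covariance matrix using the Gaussian regression of the trajectory on its observed point, (iii) calculates the log-likelihood and its expectation, (iv) differentiates twice to obtain a local maximum, and (v) applies Jensen's inequality to obtain a global one. Steps (iii) and (iv) can be omitted, but the argument that remains still works by deriving the distribution of the observed data.

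We show that this distribution is not needed. After the known and observed terms are subtracted from the outcome, the quantities in the regularity condition of the theorem are, up to a known constant, expectations of two statistics. Parameter values that give different expectations cannot give the same distribution, whatever its form. This observation replaces steps (i)--(iv), and it removes both the Gaussian process and the normal errors from the hypotheses. Some version of step (v) must remain, because the theorem asserts that a Kullback--Leibler divergence is positive. That step is classical \citep{wald1949, kullback1951}, and we write it out in the one-line form of \citet[Lemma 5.35]{vdv1998}. The intuition that outcome residuals carry the information about the correlation appears in Section 6 of \citet{antonelli2023}, and \citet{wu2024} study identification in the binary Gaussian model through the observed means and covariances. Our contribution is to make the residual moments carry the whole proof, and then to use them to verify the regularity condition that the original proof assumes.

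\section{Principal stratification framework with a continuous treatment}
\label{sec:framework}

The data $\mathcal{D}$ consist of $n$ independent copies $(Y_i,S_i,T_i,\bX_i)$ of an outcome, a mediator, a treatment with values in $\mathcal{T}\subseteq\mathbb{R}$, and covariates. Potential values are written $S(t)$ and $Y(t)$, with $S=S(T)$ and $Y=Y(T)$, and $\bS=\{S(t)\}_{t\in\mathcal{T}}$ is the trajectory that defines the principal stratum. We fix a grid $t_1<\dots<t_M$ in $\mathcal{T}$, and we call $(T_i,\bX_i)_{i\le n}$ the design.

\subsection{Models for the potential intermediates and the outcome}

We make one assumption on treatment assignment and two on conditional moments.

\begin{assumption}\label{ass:unconf} (Strong unconfoundedness). Given $\bX$, the treatment $T$ is independent of $\{S(t),Y(t)\}_{t\in\mathcal{T}}$.
\end{assumption}

\begin{assumption}\label{ass:S} (Potential intermediates). Given $\bX=\bx$, the trajectory $\bS$ has mean function $m(t,\bx)$ and covariance function $K_\rho(t,t')$.
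\end{assumption}

\begin{assumption}\label{ass:Y} (Outcome model). For all $t\in\mathcal{T}$,
\begin{equation}
Y(t)=\lambda(t,\bX)+\psi(t)S(t)+\sum_{j=1}^M\beta(t,t_j)S(t_j)+\epsilon(t), \label{eq:model}
\end{equation}
where $\beta(t,t)=0$, and $\epsilon(t)$ has mean zero and variance $\sigma^2$ given $(\bS,\bX)$.
\end{assumption}

Principal ignorability corresponds to $\beta\equiv0$. The correlation parameter $\rho$ may range over any set, and its true value is $\rho^*$. The leading example is
\begin{equation}
K_\rho(t,t')=\sigma_S^2\,e^{-(t-t')^2/\rho},\qquad \rho>0,\quad \sigma_S^2>0. \label{eq:kernel}
\end{equation}
\citet{antonelli2023} additionally take $\bS$ given $\bX$ to be a Gaussian process and $\epsilon(t)$ given $(\bS,\bX)$ to be normal, with positive variances. We call this special case the Gaussian model.

\subsection{Posterior distribution and regularity condition}

As in the original theorem, all parameters other than $\rho$ are held at their true values, the distribution of the design does not involve $\rho$, and expectations are conditional on the design. Let $p_\rho$ be the density of $(Y_i,S_i)_{i\le n}$ given the design, and let $E_\rho$ be the corresponding expectation. We assume only that this density exists, as it does in the Gaussian model.

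Under a flat prior, $P(\rho\mid\mathcal{D})\propto p_\rho$. The posterior need not be normalizable, so, like the original proof, we drop the factor that does not depend on $\rho$. Two values of the expected log posterior are then compared through
\[
\Delta(\rho)=E_{\rho^*}\big[\log P(\rho\mid\mathcal{D})-\log P(\rho^*\mid\mathcal{D})\big]=E_{\rho^*}\Big[\log\frac{p_\rho}{p_{\rho^*}}\Big].
\]
In the Gaussian model $\log p_\rho$ is quadratic in the data, so the two terms also have finite expectations separately. To state the regularity condition, define
\[
\xi_\rho(t)=\sum_{j}\beta(t,t_j)K_\rho(t,t_j),\qquad
\tau_\rho(t)=\sum_{j,k}\beta(t,t_j)\beta(t,t_k)K_\rho(t_j,t_k).
\]

\begin{assumption}\label{ass:sep} (Separation). For each $\rho\ne\rho^*$ there is a unit $i$ such that $\xi_\rho(T_i)\neq\xi_{\rho^*}(T_i)$ or $\tau_\rho(T_i)\neq\tau_{\rho^*}(T_i)$.
\end{assumption}

This is exactly the regularity condition in Appendix B.2 of \citet{antonelli2023}, where the two quantities are written $\boldsymbol{\beta}_i^T\boldsymbol{\Sigma}_{i.}$ and $\boldsymbol{\beta}_i^T\boldsymbol{\Sigma}_S\boldsymbol{\beta}_i$. It implies their hypothesis that $\beta(t,t')\ne0$ for some $t,t'$.

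\section{Using residual moments to identify the correlation}
\label{sec:main}

Consider the residuals
\begin{equation}
U_i=S_i-m(T_i,\bX_i),\qquad
R_i=Y_i-\lambda(T_i,\bX_i)-\psi(T_i)S_i-\sum_j\beta(T_i,t_j)\,m(t_j,\bX_i). \label{eq:resid}
\end{equation}
Both can be computed from the data without knowing $\rho$. Note that $R_i$ removes the observed term $\psi(T_i)S_i$ itself, and not only its mean, which keeps $\psi$ out of the calculation. The expectations of $R_iU_i$ and $R_i^2$ lead to the following result.

\begin{theorem}\label{thm:main} (Identification of correlation parameters). Suppose that Assumptions \ref{ass:unconf}--\ref{ass:sep} hold and that the prior on $\rho$ is flat. Then $\Delta(\rho)<0$ for every $\rho\neq\rho^*$. That is,
\[
\rho^*=\argmax_\rho E_{\rho^*}\big[\log P(\rho\mid\mathcal{D})\big],
\]
and the maximizer is unique.
\end{theorem}

The complete proof is in Appendix \ref{app:main}. In the Gaussian model, Theorem \ref{thm:main} is Theorem 4 of \citet{antonelli2023}, with the same hypotheses and for every sample size. It also covers their remark that other kernels may be used: $\rho$ can be a vector, or the covariance function itself, and no smoothness in $\rho$ is required.

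In the Gaussian model with $K_\rho(t,t)=\sigma_S^2$, Assumption \ref{ass:sep} is necessary as well as sufficient. For a fixed design it does not follow from $\beta\not\equiv0$, so it cannot simply be deleted from the theorem. We verify both statements in Appendix \ref{app:example}.

\section{Identification without the regularity condition}

The two results of this section go beyond the original theorem, and the proof of Theorem \ref{thm:main} uses neither. Both concern the kernel \eqref{eq:kernel} and use the fact that the treatment is continuous.

\subsection{Known outcome model}

\citet{antonelli2023} suggest, without proof, that in practice their regularity condition comes down to whether principal ignorability is violated. For estimation they propose $\beta(t,t')=z(t-t')$, where
\begin{equation}
z(u)\ \text{ is a finite linear combination of }\ u^d\ \ (d=1,2,\dots)\ \text{ and }\ e^{du^2}-1\ \ (d>0). \label{eq:basis}
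\end{equation}
Their suggestion is correct for this entire class.

\begin{theorem}\label{thm:two} (Two units suffice). Suppose that the kernel is \eqref{eq:kernel}, that $\beta(t,t')=z(t-t')$ with $z$ as in \eqref{eq:basis}, and that $\beta(t,t')\ne0$ for some $t,t'$. If $T$ has a density and $n\ge2$, then for every $\rho^*$, Assumption \ref{ass:sep} holds with probability one.
\end{theorem}

A proof is given in Appendix \ref{app:two}. It is a one-parameter instance of the principle that a few random experiments identify an analytic model \citep{sontag2002}. For these specifications, the conclusion of Theorem \ref{thm:main} therefore holds for almost every design whenever principal ignorability fails. It also holds after averaging over the design, since an almost surely negative quantity has a negative (possibly infinite) mean.

\subsection{Unknown outcome model}

So far only $\rho$ has been unknown. Theorem 3 of \citet{antonelli2023} treats the opposite case, identifying the outcome model under a rank condition when the kernel is known. They remark that both can be identified together under further conditions, which are not spelled out. The moment $\xi_\rho$ supplies explicit conditions.

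\begin{theorem}\label{thm:joint} (Joint identification). Suppose that $\mathcal{T}$ is an interval on which $T$ has a positive density given $\bX$. Consider the models satisfying Assumptions \ref{ass:unconf}--\ref{ass:Y} with kernel \eqref{eq:kernel} in which $m$ and $\lambda$ are continuous in $t$, $\psi$ is a continuous piecewise polynomial with finitely many pieces, and each $\beta(\cdot,t_j)$ is a polynomial. If the true $\beta(\cdot,t_j)$ are not all zero, then within this class the distribution of $(Y,S,T,\bX)$ determines $\rho$, $\sigma_S^2$, $\sigma^2$, $\psi$ and every $\beta(\cdot,t_j)$, as well as $m(\cdot,\bx)$ and $\lambda(\cdot,\bx)$ for almost every $\bx$.
\end{theorem}

A proof is given in Appendix \ref{app:joint}. In the Gaussian model these parameters determine both the distribution of $\bS$ given $\bX$ and $E[Y(t)\mid\bS,\bX]$. By iterated expectations they then determine $E[Y(t)\mid a<g(\bS)<b]$ for any union of strata $\{a<g(\bS)<b\}$ with positive probability.

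\section{Discussion}

This note showed that identification of the correlation between potential intermediates is a statement about second moments. The linear outcome model makes two functions of the kernel observable, and nothing else about the distribution of the data enters the argument. Normality remains useful for posterior computation, and for passing from the kernel to PCEs.

All of the results require a correctly specified outcome model, and they concern identification and not precision. Theorem \ref{thm:joint}, in particular, separates $\psi$ from $\xi_\rho$ by their functional forms. Polynomials can approximate $\xi_\rho$ closely on a bounded interval, so the result is compatible with the weak identification that \citet{antonelli2023} report for richer models. Quantifying this loss of information is a natural question for future work.

\appendix

\section{Proofs of the identification results}

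\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

Let $Z_i(t)=S_i(t)-m(t,\bX_i)$ and $\epsilon_i=\epsilon_i(T_i)$. Substituting \eqref{eq:model} into \eqref{eq:resid} gives
\[
U_i=Z_i(T_i),\qquad R_i=\sum_j\beta(T_i,t_j)Z_i(t_j)+\epsilon_i .
\]
By Assumptions \ref{ass:unconf}--\ref{ass:Y}, given the design, $Z_i$ has mean zero and covariance $K_\rho$, while $\epsilon_i$ has mean zero and variance $\sigma^2$ and is uncorrelated with $Z_i$. Expanding the products,
\begin{equation}
E_\rho[R_iU_i]=\xi_\rho(T_i),\qquad E_\rho[R_i^2]=\tau_\rho(T_i)+\sigma^2. \label{eq:moments}
\end{equation}
Let $\rho\ne\rho^*$. By Assumption \ref{ass:sep}, one of the statistics $R_iU_i$, $R_i^2$ has different means under $p_\rho$ and $p_{\rho^*}$, so these densities differ on a set of positive measure. Since $\log x\le2(\sqrt{x}-1)$ and both densities integrate to one,
\[
\Delta(\rho)\le 2\int\sqrt{p_\rho\,p_{\rho^*}}-2=-\int\big(\sqrt{p_\rho}-\sqrt{p_{\rho^*}}\big)^2<0 .
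\]
This proves the theorem. \done

\subsection{Proof of Theorem \ref{thm:two}}
\label{app:two}

We use the fact that a real analytic function on an open interval either vanishes identically or has at most countably many zeros. The function
\[
h(t,\rho)=\xi_\rho(t)-\xi_{\rho^*}(t)=\sigma_S^2\sum_j z(t-t_j)\Big\{e^{-(t-t_j)^2/\rho}-e^{-(t-t_j)^2/\rho^*}\Big\}
\]
is defined and analytic for all $t\in\mathbb{R}$ and $\rho>0$, even if $\mathcal{T}$ is bounded. For large $u$, the fastest growing term of $z(u)$ dominates, so $z(u)$ has a constant nonzero sign. Thus, for $\rho\ne\rho^*$ and large $t$, all $M$ summands have the same nonzero sign. It follows that $N_\rho=\{t:h(t,\rho)=0\}$ is countable for each $\rho\ne\rho^*$.

Almost surely $T_1\notin N_{2\rho^*}$. In that case $h(T_1,\cdot)$ does not vanish identically, so $A=\{\rho\ne\rho^*:h(T_1,\rho)=0\}$ is countable. Because $T_2$ has a density and is independent of $T_1$, it almost surely avoids the countable set $\bigcup_{\rho\in A}N_\rho$. (The exceptional pairs $(T_1,T_2)$ form the projection of a $\sigma$-compact set, so they are measurable and Fubini's theorem applies.) Every $\rho\neq\rho^*$ then has $h(T_1,\rho)\ne0$ or $h(T_2,\rho)\ne0$. \done

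\subsection{Proof of Theorem \ref{thm:joint}}
\label{app:joint}

We begin with the standard growth argument for exponential polynomials. Let $b_1,\dots,b_M$ be polynomials, not all zero, and let $F(t)=\sum_jb_j(t)e^{-(t-t_j)^2/\rho}$. Let $k$ be the largest index with $b_k\not\equiv0$. For $j<k$, the ratio of term $j$ to term $k$ is a rational function times $e^{-2(t_k-t_j)t/\rho}$, which tends to zero as $t\to\infty$. Hence
\begin{equation}
F(t)\ne0\ \text{ for large } t,\qquad \lim_{t\to\infty}t^{-2}\log|F(t)|=-1/\rho. \label{eq:growth}
\end{equation}

Now suppose that a second model in the class, marked by tildes, gives the same observed distribution as the true one. The two share $m$ and $\sigma_S^2$, which are the mean and variance of $S$ given $(T,\bX)$. Here and below, positivity of the treatment density and continuity extend almost sure identities to all $t\in\mathcal{T}$. Define $F$ using $b_j=\beta(\cdot,t_j)$ and $\rho$, and define $\widetilde F$ in the same way. By \eqref{eq:resid} and \eqref{eq:moments},
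\[
\Cov(Y,S\mid T,\bX)=\sigma_S^2\{\psi(T)+F(T)\},
\]
so $\psi-\widetilde\psi=\widetilde F-F$ on $\mathcal{T}$. On some open subinterval the left side is a polynomial $Q$, and analyticity gives $Q=\widetilde F-F$ on all of $\mathbb{R}$. The right side tends to zero at infinity, so $Q\equiv0$. Therefore $F=\widetilde F$ on $\mathbb{R}$ and $\psi=\widetilde\psi$ on $\mathcal{T}$.

Since $F\not\equiv0$, the $\widetilde\beta(\cdot,t_j)$ are not all zero, and \eqref{eq:growth} gives $\rho=\widetilde\rho$. Applying \eqref{eq:growth} to the polynomials $\beta(\cdot,t_j)-\widetilde\beta(\cdot,t_j)$ then shows that they all vanish. Finally, $E[R\mid T,\bX]=0$ determines $\lambda$, and the second identity in \eqref{eq:moments} determines $\sigma^2$. \done

\section{Illustration of the need for a regularity condition}
\label{app:example}

Consider the Gaussian model with $K_\rho(t,t)=\sigma_S^2$. Given the design, the pairs $(U_i,R_i)$ are independent and normal with mean zero, $\Var(U_i)=\sigma_S^2$, and remaining second moments given by \eqref{eq:moments}. They determine the $(S_i,Y_i)$ through a map that does not involve $\rho$. If Assumption \ref{ass:sep} fails at some $\rho\ne\rho^*$, then $p_\rho=p_{\rho^*}$ and $\Delta(\rho)=0$, so the maximizer is not unique. In particular, the likelihood is constant in $\rho$ when $\beta\equiv0$.

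Such a failure is possible even when principal ignorability is violated. Take the kernel \eqref{eq:kernel} with $\sigma_S^2=1$, the grid $(-2,-1,1,2)$, $\beta(t,t')=t-t'$, and $T_i=0$ for all $i$. With $q=e^{-1/\rho}\in(0,1)$,
\[
\xi_\rho(0)=0,\qquad \tau_\rho(0)=10+8q-2q^4-8q^9-8q^{16}.
\]
This polynomial increases from the value $10$ at $q=0$ and equals $0$ at $q=1$, so it takes some value twice in $(0,1)$. The two corresponding values of $\rho$ cannot be distinguished under this design. By Theorem \ref{thm:two}, for each $\rho^*$ such designs have probability zero when $T$ has a density and $n\ge2$.

\end{document}
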